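# The area of the basis partition of the space of linear programs, and pivoting along straight lines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao represented the strictly feasible linear programs with $n$ variables and $m$ equations by the Grassmannian $G(n,m)$, which a differential equation divides into one attraction region for each basis. We measure the boundary between these regions. If $d=\min(m,n-m)\ge2$, its area divided by the volume of $G(n,m)$ is $(1+O(d^{-1/2}))\sqrt{2m(n-m)/\pi}\,\omega$, where $\omega$ is the expected sum of the $m$ largest of $n$ independent standard Gaussians. The proof uses an exact law for the normalized optimal solutions of a uniformly distributed program. Such a program can therefore be solved in $(1+O(d^{-1/2}))\sqrt d\,\omega$ expected pivots, by moving its matrix along a line from a random solved program.

We then use the minimality of the determinant hypersurface to treat the sign-invariant model. For nondegenerate integer data of magnitude at most $K$ and random column signs, a method of the same kind makes $O(m^{3/2}\log(2mK))$ expected pivots, Phase I included. The classical bounds in this model are quadratic. Unlike the simplex method, our methods vary the constraint matrix and compute real roots of determinants.

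**Keywords:** Linear programming, Grassmannian, Attraction region, Parametric programming, Average number of pivots, Minimal hypersurface.

**AMS subject classification:** 90C05, 90C31, 53C65, 60D05.

## 1 Introduction

Zhao [17] proposed to study all linear programs (LP) of a given size together, as points of the Grassmannian $G(n,m)$. The programs with a given nondegenerate optimal basis form an attraction region of a differential equation on this manifold. These regions make up the *basis partition*, whose dynamical description is continued in [18]. At the end of [17], Zhao asks about the boundaries of the regions, their use in solving sets of programs, and the complexity results that this picture might yield.

One quantity links these questions. If a program moves along a curve, its optimal basis changes whenever the curve crosses the boundary. Hence the average work of following the curve is governed by the area of the boundary. There are exponentially many regions, so it is not evident that this area is small.

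Our first goal is to compute it. Put $k=n-m$ and $d=\min(m,k)$. Let $\omega=\omega(n,m)$ be the expected sum of the $m$ largest of $n$ independent standard Gaussians, a number of order $d\sqrt{\log(n/d)}$. For $d\ge2$ we will show that the boundary $\mathcal B$ satisfies
$$\frac{\operatorname{area}\mathcal B}{\operatorname{vol}G(n,m)}=\bigl(1+O(d^{-1/2})\bigr)\sqrt{\frac{2mk}{\pi}}\;\omega .$$
Order statistics appear because of an exact identity. After normalization, the optimal primal and dual solutions of a uniformly distributed program are the positive and negative parts of a reweighted Gaussian vector, cut between two consecutive order statistics.

For large $d$, it follows that a randomly rotated curve of programs needs on the order of $\omega$ pivots per unit length. A uniformly distributed program can be reached from a random solved one in about $\sqrt d\,\omega$ pivots, and no rotation-equivariant choice of curve improves this order.

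Our second goal is to replace the uniform distribution by the *sign-invariant model*, in which the data are fixed and only the directions of the inequalities are random. In this model Adler [1] and Haimovich [12] bounded the expected length of a parametric objective path linearly, but their bound does not cover finding the start of the path. For complete pivoting methods, the best bounds we know are the quadratic ones of Adler and Megiddo [3], Todd [16], and Adler, Karp and Shamir [2]. For nondegenerate integer data of magnitude at most $K$, we will obtain
$$O\Bigl(\min\bigl\{m^2,\ m^{3/2}\sqrt{\log(2m)\log(2mK)}\bigr\}\Bigr)$$
expected pivots, whatever $n$ is. Curvature is responsible for the gain. The boundaries lie in determinant hypersurfaces, whose mean curvature is zero, and this limits how often a random ray from a given matrix can cross them.

The comparison concerns pivots and not arithmetic operations. Our intermediate bases belong to intermediate matrices, as in LP with a parametric constraint matrix [8]. Locating the next pivot requires real generalized eigenvalues, which we assume are computed exactly. We do not obtain a new bound for the simplex method on a fixed polyhedron.

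Several ideas come from earlier work. Starting from a random solved instance is the device of Beltrán and Pardo [5] for polynomial systems. The integral geometry of Section 5 follows Howard [13] and Bürgisser and Lerario [9], who measure whole Schubert varieties. Our boundary consists of small pieces of exponentially many of them. Edelman, Kostlan and Shub [10] counted the real zeros of a pencil of two Gaussian matrices, whereas in Section 6 one matrix is arbitrary. The order $d^{3/2}\sqrt{\log n}$ also occurs in Borgwardt's asymptotic analysis of Gaussian shadows [7]; see [4] for later work on shadows.

Section 2 describes the boundaries. Section 3 derives the law of the optimal solutions, and Section 4 computes the area. Section 5 treats curves of programs. Sections 6 and 7 deal with the sign-invariant model, and Section 8 lists some questions.

## 2 Attraction regions and their boundaries

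We write $\mathbf 1$ for a vector of ones, $[x]$ for the diagonal matrix of $x$, and $|\cdot|$ for the Euclidean or Frobenius norm. A *Gaussian* vector or matrix has independent $N(0,1)$ entries. The constants $C$, and those in $O(\cdot)$, are absolute. If $\chi_r$ denotes the length of a Gaussian vector in $R^r$, then
$$\mu_r:=E\chi_r=\sqrt r\,(1+O(1/r)),\qquad E(1/\chi_{r+1})=1/\mu_r .$$

Let $G(n,m)$ be the set of orthogonal projections of rank $m$ in $R^n$. For $M\in G(n,m)$, let $A$ be an $m\times n$ matrix whose row space is the range $L$ of $M$. By [17, Lemma 2.4], $M$ represents the program
$$\min\ \mathbf 1^Tx\quad\text{s.t.}\quad Ax=A\mathbf 1,\quad x\ge0. \tag{2.1}$$
Its optimality conditions are
$$x-\mathbf 1\in L^\perp,\qquad s-\mathbf 1\in L,\qquad x,s\ge0,\qquad x^Ts=0 .$$
They imply $\mathbf 1^Tx+\mathbf 1^Ts=n$. Replacing $M$ by $I-M$ exchanges $x$ and $s$.

The stable points of the equation $M'=M[M\mathbf 1]+[M\mathbf 1]M-2M[M\mathbf 1]M$ are the coordinate projections $[\mathbf 1_B]$ with $|B|=m$ [17, Theorem 5.4]. Denote the attraction region of $[\mathbf 1_B]$ by $\Omega_B$, and put
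$$\mathcal B=G(n,m)\setminus\bigcup_B\Omega_B .$$
Let $N$ be the complement of $B$. Where $A_B$ is nonsingular, we use the chart $X=A_B^{-1}A_N\in R^{m\times k}$.

**Lemma 2.1** *The region $\Omega_B$ lies in this chart, and is the open polyhedron*
$$x_B=\mathbf 1+X\mathbf 1>0,\qquad s_N=\mathbf 1-X^T\mathbf 1>0. \tag{2.2}$$

**Proof.** Let $J$ be the support of $x$ in a strictly complementary optimal pair. The proofs of [17, Lemma 3.2 and Theorem 3.6] show that the limit $\bar M$ of the flow is block diagonal, that $\bar M\mathbf 1=\mathbf 1_J$, and that its $J$-block has the rank of $A_J$. Thus $\bar M=[\mathbf 1_B]$ if and only if $J=B$ and $A_B$ is nonsingular. The basic solutions of $B$ are those in (2.2). □

We give $G(n,m)$ the invariant metric $\frac12\operatorname{tr}(dM^2)$. In orthonormal bases of $L$ and $L^\perp$, a tangent vector is then an $m\times k$ matrix with the Frobenius norm. In the chart, the metric and volume element are
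$$\operatorname{tr}\bigl((I+XX^T)^{-1}dX\,(I+X^TX)^{-1}dX^T\bigr),\qquad \det(I+XX^T)^{-n/2}dX .$$
Consequently the gradient of a function $p^TXq$ is a tangent vector of rank one, and
$$|\nabla(p^TXq)|^2=(|p|^2+|X^Tp|^2)(|q|^2+|Xq|^2). \tag{2.3}$$
We call a facet of (2.2) *primal* if some $x_i$ vanishes on it, and *dual* if some $s_j$ does.

**Lemma 2.2** *Outside a set of codimension at least two in $G(n,m)$, every point of $\mathcal B$ lies on exactly two facets. Their bases differ by one exchange, and the normal to $\mathcal B$ has rank one.*

**Proof.** Consider the determinants
$$\det(A_S,A\mathbf 1),\qquad \det A_B,\qquad \det\begin{pmatrix}A_T\\ \mathbf 1^T\end{pmatrix},$$
where $|S|=m-1$, $|B|=m$ and $|T|=m+1$. Up to constants, they are the determinants of $A$ restricted to distinct $m$-dimensional subspaces. They are therefore irreducible and pairwise nonproportional, and we may discard the points at which two of them vanish.

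At a remaining point of $\mathcal B$, take an optimal basis $B$. By Cramer's rule, exactly one entry of $(x_B,s_N)$ is zero. By duality we may assume that it is $x_i$. Put $S=B\setminus\{i\}$.

Since $s_N>0$, the primal optimum is unique. The dual optimal set is the nonnegative part of the line $\{s\in\mathbf 1+L:s_S=0\}$. It is a bounded segment of positive length, and each endpoint has exactly one further zero. Thus there are exactly two optimal bases, both containing $S$. The statement about the normal was noted before (2.3). □

## 3 The optimal solutions of a random program

In Sections 3 to 5 we assume $d\ge2$, and *uniform* refers to the normalized volume of $G(n,m)$. We first separate the variables on which (2.2) depends.

Fix $B$. Choose orthonormal bases of $R^B$ and $R^N$ that begin with $\mathbf 1/\sqrt m$ and $\mathbf 1/\sqrt k$. In these bases write
$$X=\begin{pmatrix}\tan\psi&\eta^T/\cos\psi\\[2pt] \xi/\cos\psi&\ \tan\psi\;\xi\eta^T+(I+\xi\xi^T)^{1/2}\,T\,(I+\eta\eta^T)^{1/2}\end{pmatrix}, \tag{3.1}$$
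where $|\psi|<\pi/2$ and $T$ is an $(m-1)\times(k-1)$ matrix. We also regard $\xi$ and $\eta$ as vectors of $R^B$ and $R^N$ with coordinate sum zero.

**Lemma 3.1** *If $M$ is uniform, then $\psi,\xi,\eta,T$ are independent. The angle $\psi$ is uniform, and the other densities are proportional to*
$$(1+|\xi|^2)^{-(m+1)/2},\qquad(1+|\eta|^2)^{-(k+1)/2},\qquad\det(I+TT^T)^{-n/2}.$$

**Proof.** In the matrix $(I,X)$, rotate columns $1$ and $m+1$ through the angle $\psi$, and restore the identity block by row operations. These operations have determinant $\cos\psi$, and the result is (3.1) with $\psi=0$. A Schur complement now gives
$$\det(I+XX^T)=(\cos\psi)^{-2}(1+|\xi|^2)(1+|\eta|^2)\det(I+TT^T).$$
The Jacobian of (3.1) is
$$(\cos\psi)^{-n}(1+|\xi|^2)^{(k-1)/2}(1+|\eta|^2)^{(m-1)/2}.$$
Multiplying it by $\det(I+XX^T)^{-n/2}$ proves the lemma. □

Let $\gamma\in R^n$ be Gaussian, with law $P$, coordinate mean $\bar\gamma$, and ordered coordinates $\gamma_{(1)}>\dots>\gamma_{(n)}$. Define
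$$\Lambda(\gamma)=\sum_{i\le m}(\gamma_{(i)}-\bar\gamma),\qquad\text{so that}\qquad E\Lambda=\omega .$$

**Theorem 3.2** *The measure*
$$\Lambda(\gamma)\,1\{\gamma_{(m+1)}<\tau<\gamma_{(m)}\}\,dP(\gamma)\,d\tau \tag{3.2}$$
*is a probability measure. If $M$ is uniform, then the optimal pair $(x,s)$ of (2.1) has the law of $\bigl((\gamma-\tau\mathbf 1)_+,(\tau\mathbf 1-\gamma)_+\bigr)$ under (3.2), once each of the four vectors is normalized to have sum one.*

**Proof.** Put $\lambda^2=1/m+1/k$ and $\theta=\psi+\arctan\sqrt{m/k}$. Then
$$\lambda\sin\theta=\frac{\cos\psi}{\sqrt k}+\frac{\sin\psi}{\sqrt m},\qquad \lambda\cos\theta=\frac{\cos\psi}{\sqrt m}-\frac{\sin\psi}{\sqrt k},$$
and (3.1) gives
$$x_B=\frac{\sqrt k}{\cos\psi}(\lambda\sin\theta\,\mathbf 1+\xi),\qquad s_N=\frac{\sqrt m}{\cos\psi}(\lambda\cos\theta\,\mathbf 1-\eta). \tag{3.3}$$
Summing coordinates shows that $0<\theta<\pi/2$ on $\Omega_B$.

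By Lemma 3.1 we can write $\xi=g/\rho$ and $\eta=g'/\rho'$. Here $g,g'$ are standard Gaussian in the two zero-sum subspaces, $\rho,\rho'$ have the law of $\chi_2$, and all four are independent. Set
$$\alpha=\lambda\rho\sin\theta,\qquad\beta=\lambda\rho'\cos\theta,\qquad\delta=\alpha+\beta,\qquad t=\tan\theta .$$
Then $x_B$ and $s_N$ are positive multiples of $g+\alpha\mathbf 1$ and $\beta\mathbf 1-g'$. On the positive octant, $(\alpha,\beta,t)$ has density
$$\frac{\alpha\beta}{\pi\lambda^4}\,e^{-\delta^2/2\lambda^2}\,(1+t^{-2})\,e^{-(\alpha/t-\beta t)^2/2\lambda^2}. \tag{3.4}$$

We have
$$\beta\int_0^\infty e^{-(\alpha/t-\beta t)^2/2\lambda^2}dt=\alpha\int_0^\infty t^{-2}e^{-(\alpha/t-\beta t)^2/2\lambda^2}dt=\lambda\sqrt{\pi/2}. \tag{3.5}$$
Indeed, the substitution $t\mapsto\alpha/(\beta t)$ exchanges the first two expressions, and their sum is a Gaussian integral in the variable $\alpha/t-\beta t$. Hence, for $\alpha,\beta>0$, the density of $(\alpha,\beta)$ is $\lambda^{-2}\delta\,\varphi_\lambda(\delta)$, where $\varphi_\lambda$ is the $N(0,\lambda^2)$ density.

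Now decompose a Gaussian vector as $\gamma_B=g+\bar\gamma_B\mathbf 1$ and $\gamma_N=g'+\bar\gamma_N\mathbf 1$, where the bars denote means. The difference $\bar\gamma_B-\bar\gamma_N$ has density $\varphi_\lambda$ and is independent of $g,g'$. Put
$$\alpha=\bar\gamma_B-\tau,\qquad\beta=\tau-\bar\gamma_N .$$
On $\alpha,\beta>0$, the law of $(g,g',\alpha,\beta)$ found above is therefore the image of $\lambda^{-2}\delta\,dP(\gamma)\,d\tau$.

In these variables,
$$g+\alpha\mathbf 1=\gamma_B-\tau\mathbf 1,\qquad \beta\mathbf 1-g'=\tau\mathbf 1-\gamma_N .$$
Thus $\Omega_B$ becomes the event $\max\gamma_N<\tau<\min\gamma_B$. On this event $\lambda^{-2}\delta=\Lambda(\gamma)$. Summing over $B$ completes the proof. □

**Remark 3.3** *The proof generates a uniform $M$ together with its optimal basis, without solving a program.* Draw $(\gamma,\tau)$ from (3.2), and let $B$ index the $m$ largest coordinates. Draw $t$ from the conditional density in (3.4), and $T$ from the matrix $t$ distribution in Lemma 3.1. Then use (3.1). The weight $\Lambda(\gamma)(\gamma_{(m)}-\gamma_{(m+1)})$ is homogeneous of degree two, has mean one, and is at most $\sqrt{2m}\,|\gamma|^2$. So the direction of $\gamma$ can be drawn by rejection in $O(n\sqrt m)$ expected trials, and its length has the law of $\chi_{n+2}$.

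## 4 The area of the boundary

A primal facet is reached when the threshold $\tau$ of Theorem 3.2 reaches $\gamma_{(m)}$. This observation reduces the area to an expectation over $\gamma$.

We will use $\omega(n,m)=\omega(n,k)$ and the bounds
$$d\,E\max_{i\le\lfloor n/d\rfloor}\gamma_i\ \le\ \omega\ \le\ d\sqrt{2\log(en/d)} . \tag{4.1}$$
The first follows by taking maxima in $d$ disjoint groups. The second is the usual bound for the maximum of $\binom nd$ centered Gaussians of variance $d$. In particular, $\omega\ge d/\sqrt\pi$, and $\omega$ has order $d\sqrt{\log(n/d)}$.

**Theorem 4.1** *Uniformly for $2\le m\le n-2$,*
$$\frac{\operatorname{area}\mathcal B}{\operatorname{vol}G(n,m)}=\bigl(1+O(d^{-1/2})\bigr)\sqrt{\frac{2mk}{\pi}}\;\omega .$$

**Proof.** Let $a$ be the sum of the areas of all primal facets of all regions, divided by $\operatorname{vol}G(n,m)$. By Lemma 2.2, the left side is the average of $a$ and its dual counterpart. The right side is symmetric in $m$ and $k$, so it suffices to prove the formula for $a$.

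*Step 1: a measure on the facets.* In the notation of Section 3, put
$$R=(\rho^2+|g|^2)^{1/2},\qquad R'=(\rho'^2+|g'|^2)^{1/2}.$$
Then $X,R,R'$ are independent, and $R,R'$ have the laws of $\chi_{m+1},\chi_{k+1}$. By (3.1) and (3.3),
$$g_i+\alpha=Rf_i,\qquad\text{where}\qquad f_i=\frac{x_i}{(k+|X\mathbf 1|^2)^{1/2}} .$$
On $x_i=0$, formula (2.3) gives $|\nabla f_i|=(1+|X_i|^2)^{1/2}$, where $X_i$ is row $i$ of $X$ in the original coordinates.

Slice the joint density at $g_i+\alpha=0$, that is, multiply it by the Dirac measure of $g_i+\alpha$. Restrict to the other inequalities of $\Omega_B$, and sum over $B$ and $i\in B$. Call the resulting measure $\nu$. It has two descriptions.

First, $g_i+\alpha=\gamma_i-\tau$. Hence $\nu$ is given by $\Lambda(\gamma)\,dP(\gamma)$ with $\tau=\gamma_{(m)}$, the conditional laws of $t$ and $T$ being unchanged. Its mass is $\omega$. We write $E_\nu$ for expectation under $\nu/\omega$.

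Second, slicing at $Rf_i=0$ is the same as slicing at $f_i=0$ with the weight $1/R$. Thus $R'$ keeps its law and its independence of $X$, and the coarea formula gives
$$a=\mu_m\,\omega\;E_\nu(1+|X_i|^2)^{1/2}. \tag{4.2}$$

*Step 2: the size of $\eta$.* We claim that
$$E_\nu(1+|\eta|^2)^{1/2}\le C\sqrt{k/d}. \tag{4.3}$$
Since $\rho'=R'(1+|\eta|^2)^{-1/2}$, the left side equals $\mu_kE_\nu(1/\rho')$. Also $\rho'^{-2}=\lambda^2/(\beta^2(1+t^2))$, so (3.4) and (3.5) give
$$E(\rho'^{-2}\mid\alpha,\beta)=\frac{\lambda^2}{\beta\delta}.$$
Because $\Lambda=\lambda^{-2}\delta$, we obtain
$$E_\nu\,\rho'^{-2}=\lambda^2\,\frac{E(1/\beta)}{E\delta}. \tag{4.4}$$
On the right, $\gamma$ is an ordinary Gaussian vector, $B$ indexes its $m$ largest coordinates, and $\tau=\gamma_{(m)}$.

Given $\tau$, the variable $\beta$ is the mean of $k$ independent copies $y_1,\dots,y_k$ of $\tau-z$, where $z$ is a standard Gaussian conditioned on $z<\tau$. By the Mills ratio bound, their density is at most $p=1+\max(-\tau,0)$. Hence $E(y_j^{-1/2}\mid\tau)\le2\sqrt p$. Convexity and the arithmetic-geometric mean inequality give
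$$E(1/\beta\mid\tau)\le E\Bigl(\frac2{y_1+y_2}\Bigm|\tau\Bigr)\le E\bigl((y_1y_2)^{-1/2}\mid\tau\bigr)\le4p .$$
Since $\tau\ge\bar\gamma_N\ge\bar\gamma-\delta$, it follows that $E(1/\beta)\le4(2+E\delta)$. Moreover, $E\delta=\lambda^2\omega\ge1/\sqrt\pi$. Thus (4.4) is at most $C\lambda^2\le2C/d$, which proves (4.3).

*Step 3: the row $X_i$.* On the facet we have $\xi_i=-\lambda\sin\theta$. Substituting in (3.1), we find that in the chosen basis of $R^N$,
$$X_i=\Bigl(-\frac1{\sqrt k},\ \ \lambda\cos\theta\,\eta+\kappa\,(I+\eta\eta^T)^{1/2}v\Bigr),\qquad \kappa^2=1-\frac1m+\lambda^2\sin^2\theta .$$
Here $v=T^Tu$ for a unit vector $u$ independent of $T$, and $\kappa=1+O(1/d)$.

By orthogonal invariance, $v$ is independent of $(\psi,\xi,\eta)$ and has the law of one row of $T$. To integrate out the other $m-2$ rows, write them as $T_1(I+vv^T)^{1/2}$. This shows that $v$ has density proportional to $(1+|v|^2)^{-(k+2)/2}$. So $v$ is a Gaussian vector of $R^{k-1}$ divided by an independent $\chi_3$. Therefore
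$$E|v|=\sqrt{2/\pi}\,\mu_{k-1},\qquad E\bigl(|v^T\eta|\bigm|\eta\bigr)\le|\eta| .$$
The triangle inequality gives
$$\bigl|(1+|X_i|^2)^{1/2}-\kappa|v|\bigr|\le\sqrt2+\lambda|\eta|+\kappa|v^T\eta| .$$
Together with (4.3), this yields
$$E_\nu(1+|X_i|^2)^{1/2}=\sqrt{2k/\pi}\,\bigl(1+O(d^{-1/2})\bigr).$$
Substitution in (4.2) proves the theorem. □

For example, when $n=2m$ the ratio is asymptotic to $n^2/(2\pi)$.

## 5 Curves of linear programs

Let $M(t)$ be a random piecewise $C^1$ curve, defined on a compact interval. We call it *invariant* if its law is unchanged by $M(\cdot)\mapsto UM(\cdot)U^T$ for every $U\in O(n)$.

By Sard's theorem, an invariant curve almost surely avoids the exceptional set of Lemma 2.2 and crosses $\mathcal B$ transversally. Each crossing exchanges one element of the optimal basis. We call it a *pivot*.

**Theorem 5.1** *For an invariant curve, the expected number of pivots is*
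$$\frac{\operatorname{area}\mathcal B}{\operatorname{vol}G(n,m)}\;E\int|p^TM'(t)q|\,dt, \tag{5.1}$$
*where $M'(t)$ is regarded as an $m\times k$ matrix and $p,q$ are independent uniform unit vectors. If the expected length is $\ell$, this lies between $(2/\pi)^{3/2}\omega\ell$ and $(2/\pi)\omega\ell$, up to a factor $1+O(d^{-1/2})$.*

**Proof.** We use the Poincaré formula for homogeneous spaces [13]; see also [9]. For a fixed curve and a uniform $U\in O(n)$, it says that the expected number of intersections of $UM(\cdot)U^T$ with a hypersurface $\mathcal B$ is
$$\frac1{\operatorname{vol}G(n,m)}\int\!\!\int_{\mathcal B}E\,\bigl|\langle Q_1M'(t)Q_2,\mathbf n\rangle\bigr|\;d\,\mathrm{area}\;dt .$$
Here $\mathbf n$ is the unit normal, and $Q_1,Q_2$ are uniform in $O(m),O(k)$. By Lemma 2.2, $\mathbf n$ has rank one. Averaging over the curve gives (5.1).

For an $m\times k$ matrix $V$ and a Gaussian $g\in R^k$,
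$$E|p^TVq|=\sqrt{2/\pi}\;\frac{E|Vg|}{\mu_m\mu_k},\qquad \sqrt{2/\pi}\,|V|\le E|Vg|\le|V| .$$
Theorem 4.1 now gives the second statement. □

We can solve a given program $M_1$ by joining it to a solved one. Passing to $I-M_1$ if necessary, assume $m=d$. Generate $M_0$ and its optimal basis independently of $M_1$, as in Remark 3.3. For $i=0,1$, independently draw $A_i$ from the Gaussian law conditioned on its row space being the range of $M_i$. Then follow the optimal basis of (2.1) along
$$A(t)=\cos t\,A_0+\sin t\,A_1,\qquad0\le t\le\pi/2. \tag{5.2}$$
Up to scaling, this is the segment from $A_0$ to $A_1$.

**Theorem 5.2** *Let $M_1$ be uniform and $d\ge2$.*

*(i) The method (5.2) almost surely finds the optimal basis of $M_1$, and its expected number of pivots is $(1+O(d^{-1/2}))\sqrt d\,\omega$.*

*(ii) Consider any $O(n)$-equivariant rule, possibly randomized, that joins two points by a piecewise $C^1$ curve. If $d$ exceeds an absolute constant, then between independent uniform endpoints it makes at least $\sqrt d\,\omega/5$ expected pivots.*

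**Proof.** (i) The matrices $A_0,A_1$ are independent and Gaussian. So the curve is invariant, and $A(t),A'(t)$ are independent Gaussian matrices for each $t$. Almost surely $A(t)$ has rank $m$ throughout, since the matrices of lower rank have codimension $k+1$.

The velocity has the law of $(AA^T)^{-1/2}\Gamma$, where $\Gamma$ is an independent Gaussian $m\times k$ matrix. For a unit vector $p$, the number $p^T(AA^T)^{-1}p$ has the law of $\chi_{k+1}^{-2}$. Hence
$$E|p^TM'(t)q|=\sqrt{2/\pi}\,/\mu_k .$$
Integrate over $[0,\pi/2]$, and apply (5.1) and Theorem 4.1.

(ii) The curve is invariant. Its length is at least the chordal distance $D$, where $D^2=m-\operatorname{tr}(M_0M_1)$. We have $D^2\le d$ and $ED^2=mk/n\ge d/2$, so $ED\ge\sqrt d/2$. Since $\frac12(2/\pi)^{3/2}>\frac15$, Theorem 5.1 applies. □

## 6 Rays through the determinant hypersurface

We now leave the uniform distribution. A line that ends at a fixed matrix passes through arbitrarily small neighborhoods of that matrix, so we need control of area at every scale. The following theorem obtains it for a single determinant.

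For a nonsingular $r\times r$ matrix $Z$ with singular values $\sigma_1\ge\dots\ge\sigma_r$, put
$$H(Z)=\sum_i\log(\sigma_1/\sigma_i)=r\log\sigma_1-\log|\det Z| .$$

**Theorem 6.1** *If $Z$ is nonsingular and $\Gamma$ is Gaussian, then*
$$E\,\#\{t>0:\det(Z+t\Gamma)=0\}\le C\sqrt{\bigl(H(Z)+r\log 2r\bigr)\log 2r}.$$

**Proof.** We may assume $r\ge2$. Let $\Sigma$ be the smooth hypersurface of matrices of rank $r-1$. Its unit normal at $Y$ is $uv^T$, where $u,v$ are unit left and right null vectors of $Y$. On $\Sigma$ write $\Gamma=(Y-Z)/t$, and define
$$d\nu_t=(2\pi t^2)^{-(r^2-1)/2}e^{-|\Gamma|^2/2}\,d\,\mathrm{area},\qquad F(t)=\nu_t(\Sigma).$$
Since $\Sigma$ is algebraic, its area in any ball of radius $\varrho$ is at most a constant depending on $r$ times $\varrho^{r^2-1}$. Thus $F$ is finite and smooth.

*Step 1: monotonicity.* The isometry $Y_1\mapsto Y_1(I-2vv^T)$ preserves $\Sigma$, fixes $Y$, and reverses the normal at $Y$. Hence the mean curvature of $\Sigma$ is zero, a known fact [6]. Consequently the tangential divergence of the field $\Gamma e^{-|\Gamma|^2/2}$ integrates to zero over $\Sigma$.

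The matrices of lower rank contribute no boundary term. They form a set of dimension $r^2-4$, so a compact part of it can be covered by balls with $\sum\varrho_j^{\,r^2-2}$ arbitrarily small. By the area bound, the gradients of cutoff functions for these balls then have arbitrarily small integral. The Gaussian factor takes care of infinity.

We obtain
$$\int\bigl(r^2-1-|\Gamma|^2+(u^T\Gamma v)^2\bigr)\,d\nu_t=0 .$$
Differentiating $F$ now gives the stationary case of Huisken's monotonicity formula [14]:
$$tF'(t)=\int(u^T\Gamma v)^2\,d\nu_t . \tag{6.1}$$

*Step 2: counting zeros.* The map $(Y,t)\mapsto(Y-Z)/t$ on $\Sigma\times(0,\infty)$ has Jacobian $t^{-r^2}|u^T\Gamma v|$. By the area formula, the expected number of zeros in $[t_0,t_1]$ is
$$\frac1{\sqrt{2\pi}}\int_{t_0}^{t_1}\!\!\int|u^T\Gamma v|\,d\nu_t\,\frac{dt}t .$$
By (6.1), the inner integral is at most $(F\cdot tF')^{1/2}$. A second use of the Cauchy–Schwarz inequality bounds the expectation by
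$$\Bigl(\int_{t_0}^{t_1}F(1+F)\,\frac{dt}t\Bigr)^{1/2}\Bigl(\log\bigl(1+F(t_1)\bigr)\Bigr)^{1/2}. \tag{6.2}$$

*Step 3: the area at scale $t$.* Let $q(t)$ be the number of singular values of $Z$ below $tr^{3/2}$. We claim that
$$F(t)\le1+\sqrt{\pi q(t)/2}. \tag{6.3}$$
We use a test vector, in the manner of [15]. Fix a unit vector $e$, and map $Y\in\Sigma$ to its restriction to $e^\perp$. The coarea factor of this map is $|v^Te|$. Almost every fiber is a hyperplane in the variable $\Gamma e$. If this hyperplane has distance $z$ from the origin, its normalized Gaussian mass is $e^{-z^2/2}$. Since $z^2e^{-z^2/2}\le1$, we get
$$\int|v^Te|\,d\nu_t\le1,\qquad\int|v^Te|\,|\Gamma|^2\,d\nu_t\le r^2 . \tag{6.4}$$
Summing the second inequality over an orthonormal basis gives $\int|\Gamma|^2d\nu_t\le r^3$.

Let $\Pi$ project onto the right singular vectors of the $q(t)$ small singular values. Averaging the first inequality in (6.4) over unit vectors in the range of $\Pi$ gives
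$$\int|\Pi v|\,d\nu_t\le\sqrt{\pi q(t)/2}.$$
On $\Sigma$ we have $Zv=-t\Gamma v$, so $|(I-\Pi)v|\le r^{-3/2}|\Gamma|$. Hence $1\le|\Pi v|+r^{-3}|\Gamma|^2$. Integrating this inequality proves (6.3).

*Step 4: the range of scales.* Take $t_0=\sigma_r/r^3$ and $t_1=\sigma_1r^3$. Then
$$\int_{t_0}^{t_1}(1+q(t))\frac{dt}t\le\log\frac{r^6\sigma_1}{\sigma_r}+\sum_i\log\frac{r^{9/2}\sigma_1}{\sigma_i}\le2H(Z)+Cr\log r .$$
With (6.3), this bounds (6.2) as required.

A zero below $t_0$ requires $|\Gamma|>r^3$, which has probability at most $r^{-4}$. A zero above $t_1$ requires a singular value of $\Gamma$ below $r^{-3}$. Some column of $\Gamma$ is then within $r^{-5/2}$ of the span of the others, which has probability at most $r^{-3/2}$. There are at most $r$ zeros in all, so these two ranges contribute $O(1)$. □

## 7 Linear programs with random signs

Consider the program
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{7.1}$$
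with $1\le m<n$. We call it *nondegenerate* if any $m$ columns of $(A,b)$ are independent and any $m+1$ columns of $\binom{A}{c^T}$ are independent. In the sign-invariant model, each column of $\binom{A}{c^T}$ is multiplied by an independent uniform sign.

A line between two such programs may pass through infeasible and unbounded ones. We therefore extend the basis partition so that these also have a basis.

**Definition 7.1** *Let $W$ be an $n\times n$ matrix with rows $W^1,\dots,W^n$, and put $W^{n+1}=0$. For $1\le r\le n$, let $P_r$ be the program*
$$\max\ W^{r+1}x\quad\text{s.t.}\quad W^1x=\dots=W^{r-1}x=0,\quad W^rx=1,\quad x\ge0 .$$
*Let $P_0$ be $\max\{W^1x:x\ge0\}$. A set $B$ is a **terminal basis** of $W$ if it is an optimal basis of $P_{|B|}$.*

*For a set $S$, let $W_{(S)}$ be the submatrix with columns $S$ and the first $|S|$ rows. Its determinant $\Delta_S$ is a **flag minor**, with $\Delta_\emptyset=1$. We call $W$ **regular** if no flag minor is zero.*

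The first part of the next lemma resembles the unique sink property of [11]. The counting in its last part follows the principle of [1, 12].

**Lemma 7.2** *Let $W$ be regular.*

*(i) For each $\varepsilon\in\{\pm1\}^n$, the matrix $W[\varepsilon]$ has exactly one terminal basis. This defines a bijection between sign vectors and subsets of $\{1,\dots,n\}$.*

*(ii) If $B$ is the terminal basis, then $P_r$ is feasible if and only if $r\le|B|$.*

*(iii) Suppose that $W$ moves continuously through an isolated irregular matrix, at which only $\Delta_S$ vanishes. Then the terminal basis changes for at most $n+1$ sign vectors. In each such change, the old and the new basis each differ from $S$ in at most one element.*

**Proof.** For a set $B$, the basic variables and reduced costs in $P_{|B|}$ are
$$\pm\Delta_{B\setminus\{i\}}/\Delta_B\quad(i\in B),\qquad\pm\Delta_{B\cup\{j\}}/\Delta_B\quad(j\notin B). \tag{7.2}$$
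None is zero. Reversing one column reverses the corresponding quantity and leaves the others unchanged. Hence $B$ is terminal for exactly one sign vector $\varepsilon(B)$.

An improving ray of $P_r$ gives a feasible point of $P_{r+1}$. Thus, if $P_r$ is feasible and either $r=n$ or $P_{r+1}$ is infeasible, then $P_r$ has an optimal basis. Since $P_0$ is feasible, such an $r$ exists for every sign vector. So $B\mapsto\varepsilon(B)$ is onto, and by counting it is a bijection. This proves (i). It also shows that there is only one such $r$, which proves (ii).

Finally, by (7.2), $\varepsilon(B)$ can change only for the $n+1$ sets $B$ that differ from $S$ in at most one element. This proves (iii). □

We again call a change of terminal basis a *pivot*. It exchanges, adds or removes one index. To follow a line, one finds the next zero of the $n+1$ minors in (7.2), and selects the new basis from the candidates in (iii).

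Now let (7.1) be nondegenerate, with integer entries of magnitude at most $K$. The method has three parts.

**Preparation.** Reorder the rows $A^i$ of the system so that $b_m\ne0$. Form the integer matrix $W_0$ with the $m+1$ rows
$$b_mA^i-b_iA^m\quad(i<m),\qquad\operatorname{sign}(b_m)A^m,\qquad-c^T .$$
Its program $P_m$ is (7.1) with $x$ rescaled, and $P_{m+1}$ is feasible exactly when (7.1) has an improving ray. Its flag minors of orders $m-1$, $m$ and $m+1$ are nonzero integers. Modify it as follows:

1. Add independent noise, uniform on a symmetric interval so short that no minor changes by more than $1/2$.
2. Multiply the block of the first $m-1$ rows on the left by a square Gaussian matrix $Q$.
3. Append Gaussian rows to obtain an $n\times n$ matrix $W$.

By (7.2), these operations preserve the feasibility of $P_m$ and of $P_{m+1}$, as well as the optimal basis of $P_m$. Write $W^{[j]}$ for the leading $j\times j$ block of $W$.

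**Main stage.** Put $n_0=\min(n,4m+4)$. Draw a Gaussian $n_0\times n_0$ matrix and a uniform subset $B$. Reverse columns of the matrix so that $B$ becomes terminal, and call the result $\Gamma$. By Lemma 7.2(i), the reversals are uniform and independent of the matrix drawn, so $\Gamma$ is Gaussian. Follow the terminal basis of $W^{[n_0]}+t\Gamma$ as $t$ decreases from $\infty$ to $0$.

**Remaining columns.** As in the constraint-by-constraint method of [2], insert the columns $j=n_0+1,\dots,n$ one at a time. To insert column $j$, add $t$ times the first column to the last column of $W^{[j]}$, and let $t$ decrease from $\infty$ to $0$.

If the basis has more than $m$ elements at the end of the main stage, or at any later time, stop and report that (7.1) is unbounded. Otherwise, once all columns are present, report the basis as optimal if it has $m$ elements, and report infeasibility if it has fewer.

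**Theorem 7.3** *Let (7.1) be nondegenerate, with integer entries of magnitude at most $K$. For every choice of column signs, the method almost surely gives the correct answer. If the signs are independent and uniform, the expected number of pivots is at most*
$$C\min\Bigl\{m^2,\ m^{3/2}\sqrt{\log(2m)\,\log(2mK)}\Bigr\}.$$

**Proof.** *The method is well defined.* The matrix $W$ has a density, so it is almost surely regular. Distinct nonconstant flag minors are irreducible and nonproportional. Their common zeros therefore have codimension at least two, and the random ray of the main stage almost surely misses them.

When column $j$ is inserted, only the minors with $j\in S$ and $1\notin S$ vary. Such a minor is affine in $t$, and its zero is $\pm\Delta_S/\Delta_{(S\setminus\{j\})\cup\{1\}}$. By unique factorization, these zeros are almost surely distinct.

We also need the terminal basis at the start of an insertion. Let $B$ be the previous one. For large $t$, the new column divided by $t$ is close to the first column. If $1\notin B$, then $B$ remains terminal. If $1\in B$, put $B'=(B\setminus\{1\})\cup\{j\}$. Both $B$ and $B'$ are feasible, and both have reduced costs of the optimal sign outside $\{1,j\}$. The reduced cost of $j$ for $B$ and that of $1$ for $B'$ have opposite signs. Hence one of the two is terminal, and at most one initial pivot is needed.

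*Correctness.* During an insertion, every column is a nonnegative combination of true columns. Thus, by Lemma 7.2(ii), a basis with more than $m$ elements shows that $P_m$ and $P_{m+1}$ are feasible for $W$. The program is then unbounded. The other two answers follow directly from Lemma 7.2.

*Pivots in the main stage.* The preparation commutes in law with column reversals. We may therefore write the line as $(W^{[n_0]}+t\Gamma)[\varepsilon]$, where $W$ now comes from the unsigned data and $W,\Gamma,\varepsilon$ are independent. By Lemma 7.2(iii), the expected number of pivots is at most
$$(n_0+1)\,2^{-n_0}\sum_{\emptyset\ne S\subseteq\{1,\dots,n_0\}}E\,\#\{t>0:\det(W_{(S)}+t\Gamma_{(S)})=0\}. \tag{7.3}$$
Each determinant has degree at most $n_0$, so (7.3) is $O(m^2)$.

For the other bound we estimate $H(W_{(S)})$. Put $r=|S|$. For a Gaussian matrix of any order $p$, the expected logarithm of the absolute determinant is $\sum_{i\le p}E\log\chi_i\ge-1$.

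Suppose that $r\le m-1$. The first $m-1$ rows of $W_0$ have rank $r$ on the columns $S$. After the noise is added, this block still has an $r\times r$ minor of magnitude at least $1/2$, so its columns span a volume of at least $1/2$. Given the block, $|\Delta_S|$ has the law of this volume times an absolute Gaussian determinant.

Suppose that $r\ge m$. In the same way, $|\Delta_S|$ has the law of a product of $|\det Q|$, a volume of at least $1/2$, and an absolute Gaussian determinant of order $\max(r-m-1,0)$.

In both cases $E\log|\Delta_S|\ge-3$. The entries of $W_0$ have magnitude at most $2K^2$, so $E\log|W^{[n_0]}|\le C\log(2mK)$. It follows that
$$E\,H(W_{(S)})\le Cm\log(2mK).$$
By Theorem 6.1 and Jensen's inequality, each expectation in (7.3) is at most $C\sqrt{m\log(2m)\log(2mK)}$. This gives the required bound for the main stage.

*Pivots for the remaining columns.* Let $j>n_0$, so that $m+1\le(j-1)/4$. Column $j$ is inserted only if the preceding terminal basis has at most $m$ elements. By Lemma 7.2(i) and Hoeffding's inequality, this has probability at most $e^{-(j-1)/8}$. The same number bounds the expected count of initial pivots.

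For all sign vectors, the moving column is, up to its sign, a point of the single line $W_j+tW_1$, $t\in R$, where $W_1,W_j$ are the unsigned columns. Each flag minor has at most one zero on this line. A pivot from a basis with at most $m$ elements involves a minor of order at most $m+1$. By Lemma 7.2(iii), the expected number of these pivots is at most
$$(j+1)\,2^{-j}\sum_{r\le m+1}\binom jr\le(j+1)e^{-j/8}.$$
The sum of these contributions over $j$ is $O(1)$. □

**Remark 7.4** The results of [2, 3, 16] are stated for $p$ inequalities in $q$ sign-constrained variables, and give $O(\min(p,q)^2)$. After slack variables are added, reversing an inequality amounts to reversing a column. The primal program has $m=p$, the dual has $m=q$, and their entries have the same magnitude. Under nondegeneracy they cannot both be infeasible, by Lemma 7.2(ii), so solving either one settles both. Theorem 7.3 therefore holds in that setting with $m=\min(p,q)$. The bound is $O(m^{3/2}\log m)$ when $K$ is polynomial in $m$, and it is $o(m^2)$ whenever $\log K=o(m/\log m)$.

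## 8 Possible topics and questions

### 8.1 The size of the entries

The quadratic bounds do not depend on $K$. In our proof, $K$ enters only through the number of scales occupied by the singular values of a typical submatrix. Positive column scalings cause no pivots, and Zhao's flow moves by such scalings. Can they be combined with a homotopy to give a subquadratic bound for all nondegenerate real data?

### 8.2 Conditioning on solvability

Every program in Section 5 is solvable. In Theorem 7.3, as in [2, 3, 16], the average also includes infeasible and unbounded programs. The solvable fraction is $2^{-n}\binom nm$, which is small unless $m$ is close to $n/2$. We do not know whether the bound remains true after conditioning on solvability.

### 8.3 Several parameters

For families with several parameters, the strata of higher codimension take the place of the facets. In the variables of Theorem 3.2, they occur when several coordinates of $\gamma$ meet the threshold $\tau$. Their volumes, together with the angles between the facets, should determine the average size of the basis partition of a randomly rotated family.

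## References

[1] I. Adler, *The expected number of pivots needed to solve parametric linear programs and the efficiency of the self-dual simplex method*, Technical report, University of California, Berkeley, 1983.

[2] I. Adler, R.M. Karp and R. Shamir, "A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps", Journal of Complexity 3 (1987) 372-387.

[3] I. Adler and N. Megiddo, "A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension", Journal of the ACM 32 (1985) 871-895.

[4] E. Bach and S. Huiberts, "Optimal smoothed analysis of the simplex method", arXiv:2504.04197.

[5] C. Beltrán and L.M. Pardo, "Fast linear homotopy to find approximate zeros of polynomial systems", Foundations of Computational Mathematics 11 (2011) 95-129.

[6] M. Bordemann, J. Choe and J. Hoppe, "The minimality of determinantal varieties", Journal für die reine und angewandte Mathematik 773 (2021) 153-164.

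[7] K.H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*, Springer, 1987.

[8] L. Boveroux, M. Carvalho, A. Lodi and Q. Louveaux, "On the complexity of linear programs with parametric constraint matrices", arXiv:2610.20422.

[9] P. Bürgisser and A. Lerario, "Probabilistic Schubert calculus", Journal für die reine und angewandte Mathematik 760 (2020) 1-58.

[10] A. Edelman, E. Kostlan and M. Shub, "How many eigenvalues of a random matrix are real?", Journal of the AMS 7 (1994) 247-267.

[11] B. Gärtner and I. Schurr, "Linear programming and unique sink orientations", Proceedings of SODA 2006, 749-757.

[12] M. Haimovich, *The simplex algorithm is very good! On the expected number of pivot steps and related properties of random linear programs*, Technical report, Columbia University, 1983.

[13] R. Howard, *The Kinematic Formula in Riemannian Homogeneous Spaces*, Memoirs of the AMS, no. 509, 1993.

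[14] G. Huisken, "Asymptotic behavior for singularities of the mean curvature flow", Journal of Differential Geometry 31 (1990) 285-299.

[15] A. Sankar, D.A. Spielman and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices", SIAM Journal on Matrix Analysis and Applications 28 (2006) 446-476.

[16] M.J. Todd, "Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems", Mathematical Programming 35 (1986) 173-192.

[17] G. Zhao, *Representing the space of linear programs as a Grassmannian*, Preprint, National University of Singapore, February 2006.

[18] G. Zhao, *Basis partition of the space of linear programs through a differential equation*, Preprint, National University of Singapore, 2008.
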